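\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poly}{\mathsf{poly}}

\title{Computing with universal priors:\\ hierarchical Bayes in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of \cite{CTHP} for pretrained empirical Bayes (EB) are guarantees for a hierarchical Bayes estimator, which the network is assumed to imitate. This estimator is a posterior mean in a nonparametric mixture model, and to our knowledge no polynomial-time algorithm for it was known. We give a deterministic one. It covers the universal priors of \cite{CTHP} and the \emph{Dirichlet process}, with Poisson or Gaussian observations, and it works on \emph{every} data set whose entries lie in the typical range. For Poisson means in a fixed interval it takes time $n^{1+o(1)}$. It also yields marginal likelihoods, a polynomial-time sampler for the Dirichlet process mixture posterior, and a polynomial-size transformer that computes the Poisson estimator. The method is \emph{integration by parts}: after a negligible tilt of the prior, the marginal likelihood is a Taylor coefficient of the solution of a small linear differential system. To handle infinitely many atoms, we prove that the Dirichlet process posterior has $O(\log n)$ clusters on every such data set.
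\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that $\theta_1,\dots,\theta_n$ are independent draws from an unknown distribution $G_0$. We observe either $X_i\sim\Poi(\theta_i)$ with $\theta_i\in[0,A]$, or $X_i\sim\mathcal N(\theta_i,1)$ with $\theta_i\in[-A,A]$. Empirical Bayes (EB) seeks an estimate of $\theta^n$ with small \emph{regret}, the excess mean squared error over an oracle that knows $G_0$. The fully Bayesian solution chooses a \emph{prior-on-prior} (PoP) $\Pi$, posits $G\sim\Pi$ and $\theta^n\mid G\sim G^{\otimes n}$, and reports the \emph{hierarchical Bayes estimator}
\begin{align*}
\theta_\Pi^n(X^n)=\bE_\Pi[\theta^n\mid X^n].
\end{align*}
We study two PoPs, both built on the uniform distribution over the parameter interval.
\begin{itemize}
\item $\Pi_{k,a}$ is the law of $G=\sum_{j=1}^k w_j\delta_{\lambda_j}$, with i.i.d.\ uniform atoms and independent weights $w\sim\mathsf{Dir}(a,\dots,a)$. We write $\Pi_k=\Pi_{k,1}$.
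\item $\DP(\alpha)$ is the Dirichlet process \cite{Fer} with concentration $\alpha$ and uniform base measure.
\end{itemize}

Cannella, Teh, Han and Polyanskiy \cite{CTHP} proved that $\Pi_k$ is \emph{universal} when $k$ is a large multiple of $\frac{\log n}{\log\log n}$: its estimator has regret $\widetilde O(1/n)$ under every $G_0$. Ignatiadis and Kankanala \cite{IK} proved near-optimal guarantees for the Dirichlet process in the Gaussian model. Both papers also show that hierarchical Bayes is admissible, and give settings where the plug-in rule based on the nonparametric MLE (NPMLE) is not.

What is missing is a provable way to evaluate the estimator. The posterior is a sum over all partitions of the data. Equivalently, it is an integral of growing dimension, with a sharply peaked integrand that is not log-concave. The general-purpose methods with worst-case guarantees take time $n^{O(\log n/\log\log n)}$ or more here. In \cite{IK} the posterior is explored by a Gibbs sampler. In \cite{CTHP} the computational difficulty is the reason for using a pretrained transformer \cite{TJP}, and the ability of the transformer to approximate $\theta_\Pi^n$ is an assumption. This leaves the following question.
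\begin{center}
\fbox{\parbox{0.9\linewidth}{\centering
Can \emph{any} efficient procedure, neural or classical, compute the hierarchical Bayes estimator on the data produced by \emph{every} test prior?}}
\end{center}
The answer is yes. Throughout, time means bit operations, $\alpha>0$ is a fixed rational, and $A$ is a rational with $O(\log n)$ bits.

\begin{thm}\label{thm:main}
Fix $c\ge1$. Let $\Pi=\DP(\alpha)$, or $\Pi=\Pi_k$ with $k\le c\log n$. A deterministic algorithm computes all coordinates of $\theta_\Pi^n(X^n)$ to within $n^{-c}$, and the marginal likelihood of $X^n$ to within a factor $1\pm n^{-c}$, in the following times.
\begin{enumerate}
\item[(i)] Poisson model, $A$ fixed, $\max_iX_i\le c\frac{\log n}{\log\log n}$: time $n^{1+o(1)}$.
\item[(ii)] Poisson model, $A\le c\log n$, $\max_iX_i\le c\log n$: time $n^{O(1)}$.
\item[(iii)] Gaussian model, $A$ fixed, $\max_i|X_i|\le c\sqrt{\log n}$: time $n^{O(1)}$. For $\Pi_k$ we require here that $k\ge c_0\frac{\log n}{\log\log n}$, with a large enough $c_0=c_0(A,c)$.
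\end{enumerate}
For $\Pi=\DP(\alpha)$, in all three cases, one can also draw $\theta^n$ in time $n^{O(1)}$ from a law within total variation distance $n^{-c}$ of the posterior.\footnote{For sampling, a draw from a uniform or beta law restricted to an interval counts as one operation.} The implied constants depend on $c$, $\alpha$ and, when it is fixed, $A$.
\end{thm}

Several comments are in order. First, the data are arbitrary apart from their range. They need not come from a finite mixture, from separated components, or from the model at all.

Second, for large $c$ the range conditions fail with probability $O(n^{-2})$, uniformly over $G_0$. This holds in (i) and (iii) for all $G_0$ on the parameter interval, and in (ii) for subexponential $G_0$ with a fixed tail parameter. Let the algorithm output $0$ when they fail. It then inherits the regret bounds of \cite[Theorems 1.1, 3.1 and 3.2]{CTHP}, under the PoPs used there.

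Third, the time in (i) is optimal up to the $o(1)$ in the exponent, since the data must be read.

Finally, this is a result about complexity. The constants are large, and we do not propose the algorithm as a practical replacement for MCMC or pretraining.

The rest of this section states the general algorithmic theorem, the structural fact about the Dirichlet process that it needs, and the consequence for transformers.

\subsection{Polynomial likelihoods}

Rescale the parameter interval to $[0,1]$ and write $G(p)=\int p\,\mathrm dG$. If the $i$-th observation has likelihood function $p_i$, the marginal likelihood and the posterior mean are
\begin{align}\label{eq:Z}
Z_\Pi(p_1,\dots,p_n)=\bE_{G\sim\Pi}\prod_{i=1}^nG(p_i),\qquad
\bE_\Pi[\theta_i\mid X^n]=\frac{Z_\Pi(p_1,\dots,\lambda p_i(\lambda),\dots,p_n)}{Z_\Pi(p_1,\dots,p_n)}.
\end{align}
Theorem~\ref{thm:main} follows from the next result by approximating the likelihoods with polynomials.

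\begin{thm}\label{thm:general}
Let $n,B\ge2$, $d\ge1$ and $\varepsilon\in(0,\frac12)$. Let $p_1,\dots,p_n$ be nonzero polynomials of degree at most $d$, nonnegative on $[0,1]$, with rational coefficients of at most $B$ bits. Let $\Pi=\Pi_k$, or let $\Pi=\DP(\alpha)$ and put $k=d+\lceil\log(n/\varepsilon)\rceil$. Then $Z_\Pi(p_1,\dots,p_n)$ can be computed deterministically to within a factor $1\pm\varepsilon$
\begin{enumerate}
\item[(a)] in time $n\,(B\log\frac n\varepsilon)^{O(1)}\,(2+\frac kd)^{O(d)}$, if at most $d$ of the $p_i$ are distinct;
\item[(b)] in time $(nB)^{O(1)}\,(k+\log\frac n\varepsilon)^{O(d)}$, for arbitrary $p_i$, if $k\ge d+1$.
\end{enumerate}
The implied constants depend only on $\alpha$.
\end{thm}

The exponent of $n$ depends on neither $d$ nor $k$. For example, take the binomial EB problem of Berry and Christensen \cite{BC}, with a uniform base measure and a fixed number of trials. Part (a) solves it in time $n(\log n)^{O(1)}$, to inverse polynomial accuracy, on all data sets.

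Conditioning on the first atoms of a Dirichlet process leaves a problem of the same form. Hence marginal likelihoods suffice for sampling.

\begin{prop}\label{prop:sampling}
In the setting of Theorem~\ref{thm:general} with $\Pi=\DP(\alpha)$, the posterior of $\theta^n$ can be sampled to within total variation distance $\varepsilon$ using $(ndB/\varepsilon)^{O(1)}$ operations and evaluations of $Z_\Pi$. Each evaluation needs relative accuracy $(nd/\varepsilon)^{-O(1)}$. Its arguments are $n$ positive polynomials of degree at most $d$, with no more distinct members than $p_1,\dots,p_n$.
\end{prop}

\subsection{Self-regularization of the posterior}

Let $K_n$ be the number of distinct values among $\theta_1,\dots,\theta_n$. Under the Dirichlet process prior, $K_n$ is about $\alpha\log n$. The next theorem shows that no data set can push it beyond $O(d+\alpha\log n)$.

\begin{thm}\label{thm:clusters}
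Let $\Pi=\DP(\alpha)$, and let the likelihoods be nonzero nonnegative polynomials of degree at most $d$ on $[0,1]$. Then
\begin{align*}
\bE_\Pi\big[2^{K_n}\mid X^n\big]\le 50^{d+1}(4n)^{50\alpha}.
\end{align*}
\end{thm}

In the three cases of Theorem~\ref{thm:main}, it follows that $K_n=O(\log n)$ with posterior probability at least $1-n^{-c}$. This is a Bayesian counterpart of the bounds on the support size of the NPMLE \cite{Lin,PW}. The usual comparison of prior masses loses a factor $e^{O(d\log n)}$, which would be too much for (i) and (ii). We instead map each configuration with many atoms to one with at most $d+1$ atoms and the same likelihood, and we bound the change in prior density.

\subsection{Transformers}

We can now prove the approximation assumption of \cite{CTHP}, as a statement about what a network of polynomial size can represent.

\begin{cor}\label{cor:transformer}
Consider the Poisson model with fixed $A$, and let $c$ and $\Pi$ be as in Theorem~\ref{thm:main}. There is a transformer $\mathsf T$ with values in $[0,A]^n$, made of a token embedding, one softmax attention layer and a token-wise ReLU network of size $n^{O(1)}$, such that
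\begin{align*}
\|\mathsf T(X^n)-\theta_\Pi^n(X^n)\|_\infty\le n^{-c}\qquad\text{whenever }\max_iX_i\le c\log n.
\end{align*}
Moreover, $\mathsf T$ lies in a finite class of such transformers over which empirical risk minimization, with $n^{O(1)}$ training sequences from $\Pi$, returns $\widehat{\mathsf T}$ satisfying $\bE_\Pi\frac1n\|\widehat{\mathsf T}-\theta_\Pi^n\|_2^2=O(n^{-2c})$.
\end{cor}

The first bound is pointwise in the data, so it transfers to every test prior. The second is an average under the training distribution. Neither concerns gradient descent.

\subsection{Related work}

\paragraph{``Bayes'' empirical Bayes.}
Dirichlet process priors were brought to EB in \cite{Ant,BC}, and the formula for the posterior as a sum over partitions is in \cite{Ant,Lo}. The size of that sum led to Monte Carlo methods \cite{Esc,Liu,Nea}. Recent regret analyses include \cite{CTHP,IK,FF}; the last compares the Bayes rule with a quasi-Bayes substitute. Transformers approximating the Robbins and NPMLE rules are constructed in \cite{TJP}, with a size bound for the former.

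\paragraph{Computation in mixture models.}
Exact methods enumerate sufficient statistics or monomials \cite{Fea,LSX}, with an exponent of $n$ that grows with the size of the model, or use subset convolution in exponential time \cite{KC}. The Gibbs sampler can mix exponentially slowly on Gaussian mixtures \cite{TD}. Polynomial mixing is known for a tailored sampler for the power posterior of a symmetric two-component mixture \cite{MHW}. We know of no earlier polynomial guarantee that holds uniformly over mixing distributions. For the asymptotics of the Dirichlet process posterior when the data come from a finite mixture, see \cite{MH,Asc}.

\paragraph{Differential equations for integrals.}
That integration by parts gives finite linear systems for families of integrals is the basis of holonomic methods \cite{Zei}. These have been used for normalizing constants in statistics \cite{NNN}, and marginal likelihoods are treated as Euler integrals in \cite{ST}. Two further ideas that we borrow are reduction against a nondegenerate leading term \cite{NY}, and the addition of pure powers to remove degeneracy, as in Harvey's recurrences for powers of a polynomial \cite{Har}. We evaluate recurrences by binary splitting \cite{HP}. The new ingredients are a reduction with only $O(d)$ states per atom that respects the symmetry between atoms, the localization in Lemma~\ref{lem:window}, and Theorem~\ref{thm:clusters}.

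\section{Analysis via integration by parts}\label{sec:analysis}

\subsection{Preliminaries}

Write $(x)_n=x(x+1)\cdots(x+n-1)$, and abbreviate $Z_{k,a}=Z_{\Pi_{k,a}}$ and $Z_\DP=Z_{\DP(\alpha)}$. Let $\mathcal P_b$ be the set of partitions of $[n]$ into $b$ blocks, and put $p_C=\int_0^1\prod_{i\in C}p_i(\lambda)\,\mathrm d\lambda$ for $C\subseteq[n]$. The partition formula \cite{Ant,Lo} states that
\begin{align}\label{eq:partition}
Z_\DP=\frac1{(\alpha)_n}\sum_{b\ge1}\alpha^bW_b,\qquad W_b=\sum_{\pi\in\mathcal P_b}\prod_{C\in\pi}(|C|-1)!\,p_C,
\end{align}
and that the posterior probability of $\{K_n=b\}$ is proportional to $\alpha^bW_b$. For finite mixtures, the moments of the Dirichlet distribution give
\begin{align}\label{eq:finite}
(ra)_nZ_{r,a}=\sum_{b=1}^r\binom rb b!\,a^b\,\widetilde W_b,\qquad
\widetilde W_b=\sum_{\pi\in\mathcal P_b}\prod_{C\in\pi}\frac{(a)_{|C|}}a\,p_C .
\end{align}
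By binomial inversion,
\begin{align}\label{eq:inversion}
\widetilde W_b=\frac1{b!\,a^b}\sum_{r=1}^b(-1)^{b-r}\binom br(ra)_nZ_{r,a}.
\end{align}
With Theorem~\ref{thm:clusters}, this reduces the Dirichlet process to mixtures with few atoms.

\begin{lmm}\label{lem:reduction}
In the setting of Theorem~\ref{thm:general}, let $K=\lceil\log_2(50^{d+1}(4n)^{50\alpha}/\varepsilon)\rceil$. Let $a$ be the largest power of two not exceeding $\min\{\varepsilon/n,\alpha/K\}$. For $1\le r\le K$ put
\begin{align*}
Y_r=\frac{(ra)_n}{(\alpha)_n}Z_{r,a},\qquad c_r=\sum_{b=r}^K(-1)^{b-r}\binom br\frac{(\alpha/a)^b}{b!}.
\end{align*}
Then $(1-\varepsilon)Z_\DP\le\sum_rc_rY_r\le e^\varepsilon Z_\DP$. Also $Y_r\le\min\{Z_{r,a},e^\varepsilon Z_\DP\}$ and $\sum_r|c_r|\le e(2\alpha/a)^K$.
\end{lmm}

We also use the Markov brothers' inequality, $\|p'\|_\infty\le2d^2\|p\|_\infty$ on $[0,1]$ for $\deg p\le d$. For $p\ge0$ it implies $\|p\|_\infty\le8d^2\int_0^1p$. Integers with $P$ bits can be multiplied and divided in time $P(\log P)^{O(1)}$.

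\subsection{High moments of a finite mixture}

The following lemma is the core of the paper. It allows polynomials of either sign.

\begin{lmm}\label{lem:core}
Let $p_1,\dots,p_L$ be polynomials of degree at most $d$, with $L\le d$. Let $N_1,\dots,N_L\ge0$ be integers with sum $n\ge2$. Suppose that $a>0$ and the coefficients are rationals of at most $B\ge2$ bits. Put
\begin{align*}
Z=\bE_{\Pi_{k,a}}\prod_{x=1}^LG(p_x)^{N_x},\qquad \bar Z=\bE_{\Pi_{k,a}}\prod_{x=1}^LG(|p_x|)^{N_x}.
\end{align*}
Then $Z$ can be computed to within $2^{-B}\bar Z$ in time $n\,(B\log2n)^{O(1)}(2+k/d)^{O(d)}$.
\end{lmm}

\begin{proof}
We may assume that no $p_x$ is zero. Let $s=2^{-C_0(B+\lceil\log_2(nkd)\rceil)}$, where $C_0$ is a large absolute integer. Write $\poly$ for any quantity bounded by $(C_0kdB\log2n)^{O(1)}$, with an exponent independent of $C_0$. Such factors fit in the claimed time, because $(2+k/d)^d\ge\max\{k,d\}$.

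\medskip\noindent\emph{Step 1: tilting the prior.}
Consider polynomials in the variables $v_1,\dots,v_L$, $w_1,\dots,w_k$ and $\lambda_1,\dots,\lambda_k$. We call the pair $(w_j,\lambda_j)$ the $j$-th \emph{atom}. Let $\calE$ be the linear functional that is the tensor product of the one-variable functionals
\begin{align*}
\calE[F(v_x)]&=\text{the coefficient of $v^{N_x}$ in }F(v)e^{v^4},\\
\calE[F(w_j)]&=\frac1{\Gamma(a)}\int_0^\infty F(w)\,w^{a-1}e^{-w-sw^4}\,\mathrm dw,\\
\calE[F(\lambda_j)]&=\int_0^1F(\lambda)\,e^{-s\lambda^{4d}}\,\mathrm d\lambda .
\end{align*}
Define
\begin{align*}
S=\sum_{j=1}^kw_j\sum_{x=1}^Lv_x\,p_x(\lambda_j).
\end{align*}
The polynomial $S^n$ is homogeneous of degree $n=\sum_xN_x$ in $v$, and $\calE$ kills every monomial in which some $v_x$ has exponent above $N_x$. So only $\prod_xv_x^{N_x}$ contributes, and
\begin{align}\label{eq:tilt}
\calE[S^n]=\frac{n!}{\prod_xN_x!}\;\bE\Big[U^n\prod_xG(p_x)^{N_x}\cdot e^{-s\sum_j(w_j^4+\lambda_j^{4d})}\Big].
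\end{align}
On the right, the $w_j$ are i.i.d.\ $\mathrm{Gamma}(a)$, the $\lambda_j$ are i.i.d.\ uniform, $U=\sum_jw_j$, and $G=U^{-1}\sum_jw_j\delta_{\lambda_j}$. Then $G\sim\Pi_{k,a}$ is independent of $U$, and $\bE U^n=(ka)_n$. The exponential in \eqref{eq:tilt} is within $s(U^4+k)$ of $1$. Hence, for large $C_0$,
\begin{align}\label{eq:tilterror}
\Big|\frac{\prod_xN_x!}{n!\,(ka)_n}\,\calE[S^n]-Z\Big|\le s\big((ka+n+3)^4+k\big)\bar Z\le2^{-B-1}\bar Z .
\end{align}
It remains to compute $\calE[S^n]$.

\medskip\noindent\emph{Step 2: rewriting rules.}
For each variable $z$ and each polynomial $F$ we have $\calE[\tau_zF]=\calE[\sigma_z\partial_zF]$, where
\begin{align*}
z=v_x:&\quad\sigma_z=z,&\tau_z&=-4z^4+N_x;\\
z=w_j:&\quad\sigma_z=z,&\tau_z&=4sz^4+z-a;\\
z=\lambda_j:&\quad\sigma_z=z(1-z),&\tau_z&=4ds\,z^{4d}(1-z)+2z-1 .
\end{align*}
The first line holds because $v\partial_v$ multiplies the coefficient of $v^{N_x}$ by $N_x$. The other two are integrations by parts, with vanishing boundary terms.

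Define the formal power series $\langle F\rangle=\sum_{i\ge0}\calE[FS^i]\,t^i/i!$. Applying the identities to $FS^i$ gives
\begin{align}\label{eq:ibp}
\langle\tau_zF\rangle=\langle\sigma_z\partial_zF\rangle+t\,\langle F\sigma_z\partial_zS\rangle,
\qquad\text{and by definition}\qquad
\frac{\mathrm d}{\mathrm dt}\langle F\rangle=\langle FS\rangle .
\end{align}
Give each $v_x$ and $w_j$ weight $d$, and each $\lambda_j$ weight $1$. Every monomial of $S$ has weight at most $3d$. For $z=v_x$ or $w_j$, the leading monomial of $\tau_z$ has weight $4d$, and $\sigma_z\partial_z$ does not raise weights. For $z=\lambda_j$, the leading monomial has weight $4d+1$, and $\sigma_z\partial_z$ raises weights by at most $1$.

So if a monomial $F'$ is divisible by $v_x^4$, $w_j^4$ or $\lambda_j^{4d+1}$, then \eqref{eq:ibp} writes $\langle F'\rangle$ as a combination of brackets of monomials of \emph{strictly smaller weight}. The coefficients lie in $\bQ[t]$ and have degree at most $1$. The only division is by one of the constants $4$, $4s$ and $4ds$. This is the purpose of the tilt.

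\medskip\noindent\emph{Step 3: few monomials occur.}
Call an atom \emph{reduced} in a monomial if its $w$-exponent is at most $3$ and its $\lambda$-exponent is at most $4d$. Call a monomial \emph{reduced} if all its atoms are reduced and all its $v$-exponents are at most $3$. A reduced monomial has weight at most $3d^2+7dk$. Let $H=d(6d+7k)$. Call a monomial \emph{nearly reduced} if its weight is at most $H$ and at most one of its atoms is not reduced.

If $F$ is reduced, every monomial of $FS$ is nearly reduced. Given a nearly reduced monomial that is not reduced, we choose a rule as follows.
\begin{itemize}
\item If atom $j$ is not reduced, apply the rule for $w_j$ or $\lambda_j$. The corresponding derivative of $S$ involves only $v$ and atom $j$, so the other atoms stay reduced.
\item If all atoms are reduced, apply the rule for some $v_x$. Each monomial of $\partial_{v_x}S$ involves a single atom, so at most one atom ceases to be reduced.
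\end{itemize}
In both cases the resulting monomials are nearly reduced.

The bracket $\langle F\rangle$ is unchanged by permuting the atoms, so we identify monomials that differ by such a permutation. A class of nearly reduced monomials is determined by three pieces of data:
\begin{itemize}
\item a monomial in $v$ of degree at most $6d+7k$;
\item the two exponents of one atom;
\item the numbers of the remaining atoms of each of the $4(4d+1)\le20d$ reduced types.
\end{itemize}
Thus the number of classes is at most
\begin{align*}
D:=\binom{7d+7k}{d}(H+1)^2\binom{k+20d}{20d}=(2+k/d)^{O(d)} .
\end{align*}

Process the classes in order of increasing weight. This expresses the bracket of each class as a $\bQ[t]$-combination of brackets of reduced classes. The rules have a common denominator and numerators of $\poly$ bits, and every chain of rules has length at most $H$. Hence the resulting polynomials have degree at most $H$, with a common denominator and numerators of $\poly$ bits. The whole table takes time $D^{O(1)}\poly$.

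\medskip\noindent\emph{Step 4: solving the system.}
Let $J(t)=\sum_iJ_it^i$ be the vector of brackets of the reduced classes. By \eqref{eq:ibp} and Step 3, we have computed rational matrices $M_0,\dots,M_H$ such that $J'(t)=\sum_hM_ht^hJ(t)$. With $J_i=0$ for $i<0$, this says
\begin{align}\label{eq:recurrence}
(i+1)J_{i+1}=\sum_{h=0}^HM_hJ_{i-h},\qquad i\ge0 .
\end{align}
The entry of $J_n$ indexed by the monomial $1$ is $\calE[S^n]/n!$.

After clearing denominators, one step of \eqref{eq:recurrence} multiplies $(J_i,\dots,J_{i-H})$ by an integer matrix of size at most $(H+1)D$, with entries of $\poly$ bits. Multiply these $n$ matrices, and their denominators, along a balanced binary tree. A product of $m$ of them has entries of $m\cdot\poly$ bits, so each level of the tree costs $nD^{O(1)}\poly$. We obtain exactly
\begin{align}\label{eq:combination}
\calE[S^n]=\sum_{F\text{ reduced class}}\gamma_F\,\calE[F],
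\end{align}
with rationals $\gamma_F$ of $n\cdot\poly$ bits.

\medskip\noindent\emph{Step 5: initial values.}
One of the points $i/d^2$, $0\le i\le d^2$, is a root of no $p_x$. On an interval of length $2^{-\poly}$ containing it, all $|p_x|$ exceed $2^{-\poly}$. Keeping only the first atom of $G$ gives $\bar Z\ge k^{-n}\int_0^1\prod_x|p_x|^{N_x}\ge2^{-n\cdot\poly}$. By \eqref{eq:tilterror} and \eqref{eq:combination}, it therefore suffices to know each $\calE[F]$ to $n\cdot\poly$ bits.

Each $\calE[F]$ is a product of one-variable moments. The moment $\calE[v_x^j]$ is zero or the reciprocal of a factorial. Expanding the tilt, we approximate $\calE[w^j]$ for $j\le3$, and $\calE[\lambda^j]$ for $j\le 4d$, by
\begin{align*}
\sum_{i<P}\frac{(-s)^i(a)_{j+4i}}{i!}\qquad\text{and}\qquad\sum_{i<P}\frac{(-s)^i}{i!\,(j+4di+1)} .
\end{align*}
By Taylor's theorem for $e^{-y}$ on $y\ge0$, each error is at most the first omitted term in absolute value. This is at most $(a+4P+3)^32^{-P}$, provided that $s(a+4P+3)^4\le\frac12$. So some $P=n\cdot\poly$ suffices, and the proviso holds once $C_0$ is large. Consecutive terms have rational ratios of $\poly$ bits. The same binary-tree product therefore evaluates both sums, and the factorials in \eqref{eq:tilterror}, in time $n\cdot\poly$.
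\end{proof}

\paragraph{Proof of Theorem~\ref{thm:general}(a).}
The polynomials are nonnegative, so $\bar Z=Z$ in Lemma~\ref{lem:core}. For $\Pi_k$, apply that lemma with $B+\lceil\log_2(1/\varepsilon)\rceil$ bits. For $\DP(\alpha)$, use Lemma~\ref{lem:reduction}, where $K=O(k)$. Compute $Z_{1,a},\dots,Z_{K,a}$ to relative accuracy $\varepsilon(2\alpha/a)^{-K}$, which requires $B+O(K\log(nK/\varepsilon))$ bits. Since $Y_r\le e^\varepsilon Z_\DP$, the computed value of $\sum_rc_rY_r$ is $(1+O(\varepsilon))Z_\DP$. Finally rescale $\varepsilon$. \qed

\subsection{Many distinct observations}

Lemma~\ref{lem:core} does not apply directly to continuous data, where all $n$ likelihood functions differ. Near the NPMLE, however, their product is close to a polynomial of low degree in the moments of $G$. Far from the NPMLE it is negligible. We multiply the polynomial by a cutoff made from high powers of a few linear forms.

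\begin{lmm}\label{lem:window}
Let $p_1,\dots,p_n$ be as in Theorem~\ref{thm:general}, and let $\rho\ge1$ be an integer. In time $(nB)^{O(1)}(d\rho\log2n)^{O(d)}$ one can compute a rational $\ell>0$ and a function $\widetilde\calL$ such that $\calL(G):=\ell^{-1}\prod_iG(p_i)$ has the following properties.
\begin{enumerate}
\item[(i)] $|\calL(G)-\widetilde\calL(G)|\le e^{6-\rho/4}$ for every probability measure $G$ on $[0,1]$.
\item[(ii)] $\widetilde\calL$ is a rational linear combination of $(d\rho\log2n)^{O(d)}$ products $\prod_{x=1}^{3d+3}G(q_x)^{N_x}$, where the $q_x$ are rational polynomials of degree at most $d$. All exponents and bit lengths are at most $(ndB\rho)^{O(1)}$.
\item[(iii)] $\bE_{\Pi_k}\calL\ge(nd)^{-O(k)}$ for $k\ge d+1$, and $\bE_{\DP(\alpha)}\calL\ge(nd)^{-O(d)}$.
\end{enumerate}
\end{lmm}

\paragraph{Proof of Theorem~\ref{thm:general}(b), assuming Lemma~\ref{lem:window}.}
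Apply Lemma~\ref{lem:core}, with $3d+3$ in place of $d$, to each product in (ii). The coefficients and the quantities $\bar Z$ are at most $\exp((ndB\rho)^{O(1)})$. So with $(ndB\rho)^{O(1)}$ bits of precision, (i) gives $\bE_{\Pi_{r,a}}\calL=Z_{r,a}/\ell$ to within $e^{7-\rho/4}$, for any given $r$ and $a$.

For $\Pi_k$, take $\rho$ to be a large multiple of $k\log(nd/\varepsilon)$. By (iii), the relative error is at most $\varepsilon$. For $\DP(\alpha)$, insert the estimates in Lemma~\ref{lem:reduction}. Since $Y_r$ is $Z_{r,a}$ times a factor at most $1$, they add an error of at most $\ell e^{8-\rho/4}(2\alpha/a)^K$. By (iii), this is at most $\varepsilon Z_\DP$ when $\rho$ is a large multiple of $K\log(nK/\varepsilon)$. In both cases $\rho\le(k+\log\frac n\varepsilon)^{O(1)}$, which gives the stated time. \qed

\section{Discussions}\label{sec:discussion}

\subsection{Dependence on the degree}

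The time in Lemma~\ref{lem:core} is at most $(nB)^{O(1)}2^{O(k+d)}$. The exponential factor cannot be improved in general, under the counting exponential time hypothesis (\#ETH) of \cite{DHM}.

\begin{prop}\label{prop:hard}
Under \#ETH, no deterministic algorithm achieves the guarantee of Lemma~\ref{lem:core} in time $(nB)^{O(1)}2^{o(k+d)}$.
\end{prop}

The hard instances use signed polynomials and high precision. They do not rule out faster algorithms that exploit the Poisson or Gaussian form of the likelihood.

\subsection{Limits of the result}

Theorem~\ref{thm:main} is polynomial because the likelihoods are approximated with degree $O(\frac{\log n}{\log\log n})$, or $O(\log n)$ for counts. We do not obtain polynomial time when $A$ is a power of $n$, or when the parameter has two or more dimensions. We have treated only the uniform base measure, and we have not treated the fractional posteriors that \cite{CTHP} use to describe length generalization. Finally, the algorithm uses extensive cancellation in exact arithmetic. It gives no information on whether the Markov chains used in practice mix in polynomial time.

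\appendix

\section{Deferred proofs in Section~\ref{sec:intro}}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $n$ is large. Let $\delta=n^{-c-3}$. Suppose that each likelihood function is replaced by one within a factor $1\pm\delta$ of it. Then the marginal likelihood, the posterior density of $\theta^n$, and the ratio in \eqref{eq:Z} all change by a factor $1+O(n\delta)$. It therefore suffices to find such polynomial approximations, up to explicit constant factors. We then apply Theorem~\ref{thm:general} and Proposition~\ref{prop:sampling} with $\varepsilon=n^{-c-2}$.

\paragraph{Poisson model.}
Put $\theta=A\lambda$. The likelihood of a count $x$ is proportional to $\lambda^xe^{A(1-\lambda)}$. Replace it by
\begin{align*}
p_x(\lambda)=\lambda^x\sum_{j=0}^m\frac{A^j(1-\lambda)^j}{j!}\ge0 .
\end{align*}
For $m\ge A$, the relative error is $\bP(\Poi(A(1-\lambda))>m)\le(eA/m)^m$. This is at most $\delta$ for some $m=\Theta(\frac{\log n}{\log\log n})$ in case (i), and for some $m=\Theta(\log n)$ in case (ii). The coefficients have $(\log n)^{O(1)}$ bits.

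Let $d=\max_iX_i+m+2$. Since $\lambda p_x=p_{x+1}$, each marginal likelihood in \eqref{eq:Z} involves at most $d$ distinct polynomials, of degree at most $d$. Observations with equal counts have equal posterior means, so at most $d$ marginal likelihoods are needed. For both PoPs, Theorem~\ref{thm:general}(a) applies with $k=O(\log n)$. In case (i),
\begin{align*}
(2+k/d)^{O(d)}\le(\log\log n)^{O(\log n/\log\log n)}=n^{o(1)} .
\end{align*}
In case (ii) this factor is at most $2^{O(k+d)}=n^{O(1)}$.

\paragraph{Gaussian model.}
Put $\theta=A(2\lambda-1)$. The likelihood is proportional to $e^{x\theta-\theta^2/2}$. Rounding $x$ to $O(\log n)$ bits changes it by a factor within $1\pm\delta/3$. On the complex circle $|\theta|=\sqrt{\log n}$ its modulus is at most $n^{c+1}$. By Cauchy's estimate, its Taylor polynomial of degree $m$ has error at most $2n^{c+1}(A/\sqrt{\log n})^m$ on $[-A,A]$. The function is at least $1/n$ on this interval. So some $m=O(\frac{\log n}{\log\log n})$ gives relative error at most $\delta/3$, and in particular a positive polynomial.

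Take $d=m+1$, and choose $c_0$ so that $k\ge d+1$. Theorem~\ref{thm:general}(b) computes each of the $n+1$ marginal likelihoods in time $n^{O(1)}(\log n)^{O(\log n/\log\log n)}=n^{O(1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:sampling}}

Normalize so that $\int_0^1p_i=1$. Then $p_i\le8d^2$ and $|p_i'|\le16d^4$.

We first bound the likelihoods away from zero. By the P\'olya urn, the prior law of $\theta_i$ given the other coordinates dominates $\frac\alpha{\alpha+n}$ times the uniform law. Hence replacing $p_i$ by $p_i+\delta$ multiplies $Z_\DP$ by at most $1+\delta(\alpha+n)/\alpha$, whatever the other nonnegative likelihoods are. Do this for every $i$, with a rational $\delta$ that is a small multiple of $\varepsilon/n^2$. The unnormalized posterior increases pointwise, and its mass grows by a factor at most $1+\varepsilon/3$. So the posterior moves by at most $\varepsilon/3$ in total variation. We may now assume that $\delta\le p_i\le9d^2$.

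Use the stick-breaking representation \cite{Set}. Let $V_j\sim\mathrm{Beta}(1,\alpha)$ and let $\lambda_j$ be uniform, all independent. Put $r_j=\prod_{l\le j}(1-V_l)$ and $\mu_j=\sum_{l\le j}r_{l-1}V_l\delta_{\lambda_l}$. Then $G=\mu_j+r_jG'$, where $G'\sim\DP(\alpha)$ is independent of the first $j$ pairs. The posterior density of $(V_l,\lambda_l)_{l\le j}$ with respect to its prior is therefore proportional to
\begin{align}\label{eq:selfreduce}
Z_\DP\big(\mu_j(p_1)+r_jp_1,\ \dots,\ \mu_j(p_n)+r_jp_n\big).
\end{align}
The arguments are positive polynomials of degree at most $d$, and equal $p_i$ give equal arguments. The logarithm of \eqref{eq:selfreduce} is $O(nd^4/\delta)$-Lipschitz in each $V_l$ and $\lambda_l$, because this holds for $\sum_i\log G(p_i)$ with $G'$ fixed.

The joint posterior density of $(G,\theta^n)$ with respect to the prior is at most $(9d^2/\delta)^n$. So the posterior probability that some $\theta_i$ lies outside the first $J$ atoms is at most $n(9d^2/\delta)^n(\frac\alpha{1+\alpha})^J$. This is below $\varepsilon/3$ for some $J=O(n\log(nd/\varepsilon))$.

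Draw the $J$ pairs in turn. At each step use the density \eqref{eq:selfreduce}, with all coordinates rounded to a dyadic grid of mesh $(nd/\varepsilon)^{-O(1)}$, evaluated to relative accuracy $(nd/\varepsilon)^{-O(1)}$. This amounts to choosing one of polynomially many cells of $[0,1]^2$ and drawing from the prior within it. By the Lipschitz bound, the mesh and accuracy can be chosen so that each step has total variation error at most $\varepsilon/(4J)$.

Finally, independently for each $i$, set $\theta_i=\lambda_j$ with probability proportional to $r_{j-1}V_jp_i(\lambda_j)$, $j\le J$. This is the exact posterior given $G$ and the event that all $\theta_i$ lie among the first $J$ atoms. Computing these probabilities to finite precision costs at most $\varepsilon/12$ more. \qed

\subsection{Proof of Theorem~\ref{thm:clusters}}

For a finite measure $\mu$ on $[0,1]$, let $F(\mu)=e^{-\mu([0,1])}\prod_i\mu(p_i)$. This depends on $\mu$ only through $\int\phi\,\mathrm d\mu$, where $\phi(\lambda)=(1,\lambda,\dots,\lambda^d)$. For a measure $\nu$ on $(0,\infty)$, put $\nu_r=\int w^re^{-w}\nu(\mathrm dw)$. Expanding the product in $F$ gives
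\begin{align}\label{eq:Ib}
I_b(\nu):=\frac1{b!}\int F\Big(\sum_{j=1}^bw_j\delta_{\lambda_j}\Big)\prod_{j=1}^b\nu(\mathrm dw_j)\,\mathrm d\lambda_j
=\sum_{r\le b}\frac{\nu_0^{b-r}}{(b-r)!}\sum_{\pi\in\mathcal P_r}\prod_{C\in\pi}\nu_{|C|}\,p_C .
\end{align}
We use the two measures
\begin{align*}
\nu(\mathrm dw)=\mathbf 1_{[1,4n]}(w)\frac{\mathrm dw}w,\qquad\nu'(\mathrm dw)=\frac{\mathrm dw}{\max\{w,1\}} .
\end{align*}
For $1\le r\le n$, a $\mathrm{Gamma}(r)$ variable lies in $[1,4n]$ with probability at least $e^{-1}-\frac14\ge\frac19$. Hence $\nu_r\ge(r-1)!/9$. Also $\nu_0'\le1$, and $\nu_r'\le(r-1)!$ for $r\ge1$. All terms of \eqref{eq:Ib} are nonnegative, so
\begin{align}\label{eq:sandwich}
W_b\le9^bI_b(\nu),\qquad\sum_{m}\alpha^mI_m(\nu')\le e^\alpha\sum_r\alpha^rW_r .
\end{align}
We claim that
\begin{align}\label{eq:removal}
I_b(\nu)\le e^b\sum_{m\le\min\{b,d+1\}}\frac{(\log4n)^{b-m}}{(b-m)!}\,I_m(\nu') .
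\end{align}

Fix $\lambda_1,\dots,\lambda_b$. For $w\in[1,4n]^b$, consider the linear program
\begin{align*}
\text{minimize }\sum_jc_j\quad\text{subject to}\quad c\ge0,\quad\sum_jc_jw_j\phi(\lambda_j)=\sum_jw_j\phi(\lambda_j).
\end{align*}
The vector $(1,\dots,1)$ is feasible. Hence a basic optimal solution has $\sum_jc_j\le b$, and the vectors $\phi(\lambda_j)$ on its support are linearly independent. For each $J\subseteq[b]$ with $(\phi(\lambda_j))_{j\in J}$ independent, let $E_J$ be the set of $w$ admitting a feasible $c$ with support $J$ and $\sum_jc_j\le b$. These sets are semialgebraic, they cover $[1,4n]^b$, and $|J|\le d+1$.

On $E_J$, put $w_j'=c_jw_j$ for $j\in J$. This map has three properties.
\begin{itemize}
\item It preserves $F$: by feasibility, $F(\sum_{j\le b}w_j\delta_{\lambda_j})=F(\sum_{j\in J}w_j'\delta_{\lambda_j})$.
\item For fixed $(w_j)_{j\notin J}$ it is a translation. Indeed, $\sum_{j\in J}(w_j'-w_j)\phi(\lambda_j)=\sum_{j\notin J}w_j\phi(\lambda_j)$, and this determines $w_J'-w_J$ by independence.
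\item It loses little density. Since $w_j\ge1$, we have $\max\{w_j',1\}\le w_j\max\{c_j,1\}\le w_je^{c_j}$. Thus $\prod_{j\in J}w_j^{-1}\le e^b\prod_{j\in J}\max\{w_j',1\}^{-1}$.
\end{itemize}
Integrate over $E_J$, first in $w_J$ by this change of variables. Each weight outside $J$ then contributes $\log4n$. After integrating over the $\lambda_j$, a set $J$ of size $m$ contributes at most $e^b(\log4n)^{b-m}m!\,I_m(\nu')$ to $b!\,I_b(\nu)$. Summing over the $\binom bm$ sets of each size proves \eqref{eq:removal}.

Combining \eqref{eq:sandwich} and \eqref{eq:removal}, and using $18e\le49$,
\begin{align*}
\sum_b(2\alpha)^bW_b
&\le\sum_{m\le d+1}(49\alpha)^mI_m(\nu')\sum_{j\ge0}\frac{(49\alpha\log4n)^j}{j!}
\le49^{d+1}(4n)^{49\alpha}e^\alpha\sum_r\alpha^rW_r .
\end{align*}
Since $e\le4n$, the theorem follows from \eqref{eq:partition}. \qed

\subsection{Proof of Corollary~\ref{cor:transformer}}

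Let $x_*=\lfloor c\log n\rfloor+1$, and embed $X_i$ as the one-hot vector of $\min\{X_i,x_*\}$. An attention layer with zero scores averages these vectors. With a residual connection, each token then holds its own one-hot vector and the frequencies $N_x/n$. The unary digits of $N_x$ are $\mathrm{ReLU}(N_x-j+1)-\mathrm{ReLU}(N_x-j)$ for $1\le j\le n$.

By Theorem~\ref{thm:main}(ii), a polynomial-time algorithm maps these bits to the binary digits of a number in $[0,A]$ within $n^{-c}$ of the posterior mean. We let it output $0$ if $N_{x_*}>0$. A polynomial-time algorithm has Boolean circuits of polynomial size. Each NAND gate equals $1-\mathrm{ReLU}(y+y'-1)$, and a linear readout assembles the digits. This gives $\mathsf T$.

For the second claim, take all transformers obtained in this way from circuits of the same size, with outputs clipped to $[0,A]$. There are $\exp(n^{O(1)})$ of them, and the loss per coordinate is at most $A^2$. By Hoeffding's inequality and a union bound, $n^{O(1)}$ training sequences make the expected risk of the empirical minimizer exceed that of $\mathsf T$ by at most $n^{-2c}$. The excess risk of any estimator over $\theta_\Pi^n$ is its mean squared distance to $\theta_\Pi^n$. For $\mathsf T$ this is at most $n^{-2c}+A^2\bP(\max_iX_i\ge x_*)=O(n^{-2c})$. \qed

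\section{Deferred proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:reduction}}

We have $(a)_j/a=(j-1)!\prod_{l=1}^{j-1}(1+a/l)$. Hence $W_b\le\widetilde W_b\le e^{an}W_b\le e^\varepsilon W_b$. By \eqref{eq:inversion},
\begin{align*}
\sum_{r=1}^Kc_rY_r=\frac1{(\alpha)_n}\sum_{b=1}^K\alpha^b\widetilde W_b .
\end{align*}
By Theorem~\ref{thm:clusters} and Markov's inequality, the terms with $b>K$ make up at most an $\varepsilon$ fraction of the sum in \eqref{eq:partition}. This proves the first claim.

Since $ra\le\alpha$, we have $Y_r\le Z_{r,a}$. Also \eqref{eq:finite} gives $(ra)_nZ_{r,a}\le\sum_b(ra)^b\widetilde W_b\le e^\varepsilon(\alpha)_nZ_\DP$. Finally, $\sum_r|c_r|\le\sum_{b\le K}(2\alpha/a)^b/b!\le e(2\alpha/a)^K$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

\paragraph{An approximate NPMLE.}
We first compute a probability measure $\widehat G$ such that
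\begin{align}\label{eq:stationary}
\psi(\lambda):=\sum_{i=1}^n\frac{p_i(\lambda)}{\widehat G(p_i)}\le n+2\qquad\text{for all }\lambda\in[0,1].
\end{align}
We use the classical vertex direction method, starting from the uniform distribution. Take the grid of mesh $1/(2d^2(n+2))$. While some grid point $\lambda$ has $g:=\psi(\lambda)-n>1$, replace $\widehat G$ by $(1-t)\widehat G+t\delta_\lambda$, where $t$ is the power of two in $(\frac1{36n^2g},\frac1{18n^2g}]$.

The numbers $b_i=p_i(\lambda)/\widehat G(p_i)-1$ are at least $-1$ and sum to $g$, so $\sum_i|b_i|\le g+2n\le3ng$. Each step therefore raises $\sum_i\log\widehat G(p_i)$ by
\begin{align*}
\sum_i\log(1+tb_i)\ge tg-9t^2n^2g^2\ge\frac1{72n^2}.
\end{align*}
This objective starts within $n\log(8d^2)$ of its upper bound $\sum_i\log\|p_i\|_\infty$. So there are at most $72n^3\log(8d^2)$ steps. For the same reason $\widehat G(p_i)\ge(8d^2)^{-n}\|p_i\|_\infty$ throughout, so all numbers have polynomial length. At termination, the Markov brothers' inequality gives $\|\psi\|_\infty\le n+1+\|\psi\|_\infty/(n+2)$. This is \eqref{eq:stationary}.

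\paragraph{Bounds on the likelihood.}
Set $\ell=\prod_i\widehat G(p_i)$, and define
\begin{align*}
u_i=G\Big(\frac{p_i}{\widehat G(p_i)}-1\Big),\qquad u_0=\sum_{i=1}^nu_i,\qquad\|u\|^2=\sum_{i=1}^nu_i^2,\qquad R=u_0^2+\|u\|^2 .
\end{align*}
Then $\calL=\prod_{i\ge1}(1+u_i)$. For every probability measure $G$ we have $u_i\ge-1$ for $i\geq1$, and $-n\le u_0\le2$. It follows that $\sum_{i\ge1}|u_i|\le2n+2$ and $\sqrt R\le4n$.

For $z\ge-1$ we have $\log(1+z)\le z-\frac14\min\{z^2,|z|\}$. Also $\sum_{i\ge1}\min\{u_i^2,|u_i|\}\ge\|u\|^2/\max\{1,\|u\|\}\ge\|u\|-1$, and $u_0\le4-|u_0|$. Therefore
\begin{align}\label{eq:decay}
0\le\calL\le e^{5-\sqrt R/4}.
\end{align}

Write $\prod_{i\ge1}(1+zu_i)=\sum_je_jz^j$, and let $T=\sum_{j\le\Delta}e_j$ with $\Delta=50(d+1)\rho^2$. For complex $\zeta$ we have $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$. So on the circle $|z|=2$, the product has modulus at most $\exp(2|u_0|+2\|u\|^2)\le e^{1+2R}$. Cauchy's estimate, and the bound $|e_j|\le(4n)^j/j!$, give
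\begin{align}\label{eq:taylor}
|\calL-T|\le2^{-\Delta}e^{1+2R},\qquad|T|\le e(4n)^\Delta .
\end{align}

\paragraph{The cutoff.}
The function $R$ is a positive semidefinite rational quadratic form in the moments of $G$ of orders $0,\dots,d$. Gaussian elimination and rescaling by powers of two give $R=\sum_{x=1}^r\kappa_xy_x^2$, with $r\le d+1$ and $1\le\kappa_x\le4$. Here the $y_x=G(q_x)$ are linearly independent linear forms, and each $q_x$ is a rational polynomial of degree at most $d$. In particular $|y_x|\le\sqrt R\le4n$.

Each $u_i$ vanishes on the kernel of $R$, so it is a rational linear combination of the $y_x$. Thus $T$ is a polynomial of degree at most $\Delta$ in $y_1,\dots,y_r$. We compute it by multiplying the $n$ factors $1+u_i$ and discarding terms of higher degree.

Let $h=200(d+1)\lceil\log4n\rceil$, $Q=\rho^2h$ and $N=16n^2h$. For $|y|\le4n$ define
\begin{align*}
\chi(y)=\sum_{i\le\min\{2Q,N\}}\binom Ni\Big(\frac y{4n}\Big)^{2i}\Big(1-\frac y{4n}\Big)^{N-i}\Big(1+\frac y{4n}\Big)^{N-i}.
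\end{align*}
This is the probability that a binomial variable with $N$ trials and mean $hy^2$ is at most $2Q$. So $0\le\chi\le1$. By Chernoff's bounds, $\chi(y)\ge1-e^{-Q/3}$ if $|y|\le\rho$, and $\chi(y)\le e^{-Q/2}\le(4n)^{-2\Delta}$ if $|y|\ge2\rho$. We set
\begin{align*}
\widetilde\calL=T\prod_{x=1}^r\chi(y_x).
\end{align*}
Expanding gives at most $(\Delta+1)^r(2Q+1)^r$ products of powers of the $3r$ forms $G(q_x)$ and $G(1\pm\frac{q_x}{4n})$. This proves (ii) and the time bound.

\paragraph{Proof of (i).}
Suppose first that $\max_x|y_x|\le2\rho$. Then $R\le16(d+1)\rho^2$, and \eqref{eq:taylor} gives $|\calL-T|\le e^{-\rho}$. Hence
\begin{align*}
|\calL-\widetilde\calL|\le e^{-\rho}+\calL\cdot\Big(1-\prod_x\chi(y_x)\Big).
\end{align*}
If $\max_x|y_x|\le\rho$, the last term is at most $e^5(d+1)e^{-Q/3}\le e^{5-\rho/4}$. Otherwise $\sqrt R>\rho$, and the same bound follows from \eqref{eq:decay}.

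Suppose instead that $\max_x|y_x|>2\rho$. Then $\calL\le e^{5-\rho/4}$ by \eqref{eq:decay}, and $|\widetilde\calL|\le e(4n)^{-\Delta}$ by \eqref{eq:taylor}. In every case the error is at most $e^{6-\rho/4}$.

\paragraph{Proof of (iii).}
By Carath\'eodory's theorem, some probability measure $G^*$ with at most $d+1$ atoms has the same first $d$ moments as $\widehat G$. All $u_i$ vanish at $G^*$. By \eqref{eq:stationary}, each $p_i/\widehat G(p_i)$ is $2d^2(n+2)$-Lipschitz. Let $\eta=1/(4d^2n(n+2))$. If $G$ is within $1$-Wasserstein distance $\eta$ of $G^*$, then $|u_i|\le\frac1{2n}$ for all $i\ge1$, and so $\calL(G)\ge\frac12$. It remains to bound the prior probability of this event.

For $\Pi_k$, pad $G^*$ with atoms of weight zero. It suffices that each location is within $\eta/2$ of its target, and that the weights are within $\eta/2$ of theirs in $\ell_1$. This has probability at least $(\eta/2)^k(\eta/4)^{k-1}$.

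For $\DP(\alpha)$, write $G^*$ in stick-breaking form, with its last proportion equal to $1$. Changing one proportion or one location by $\xi$ moves $G$ by at most $\xi$ in Wasserstein distance. So it suffices that each of at most $2d+2$ independent uniform or $\mathrm{Beta}(1,\alpha)$ variables falls within $\eta/(2d+2)$ of its target. This has probability at least $(nd)^{-O(d)}$. \qed

\section{Deferred proofs in Section~\ref{sec:discussion}}

\subsection{Proof of Proposition~\ref{prop:hard}}

Under \#ETH, the permanent of an $m\times m$ matrix $M$ with entries in $\{-1,0,1\}$ cannot be computed in time $2^{o(m)}$ \cite{DHM}. Let $P_1,\dots,P_m$ be the shifted Legendre polynomials of degrees $1,\dots,m$. They have integer coefficients of $O(m)$ bits, and satisfy $\int_0^1P_j=0$ and $\int_0^1P_iP_j=\mathbf 1_{\{i=j\}}/(2j+1)$.

Take the $n=2m$ polynomials $P_1,\dots,P_m$ and $q_i=\sum_j(2j+1)M_{ij}P_j$, $i\le m$. Consider $\widetilde W_m$ in \eqref{eq:finite}, with $a=1$. A singleton block contributes zero, so only partitions into pairs remain. A pair $\{P_i,P_j\}$ also contributes zero, so each $P_j$ is paired with some $q_i$. That pair contributes $2M_{ij}$. Hence $\widetilde W_m=2^m\,\mathrm{perm}(M)$.

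By \eqref{eq:inversion}, this integer is recovered by rounding from $m$ applications of Lemma~\ref{lem:core}, with $k\le m$, $d=2m$ and $B=m^{O(1)}$. An algorithm with the stated running time would therefore compute the permanent in time $2^{o(m)}$. \qed

\end{document}
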